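# Nearly Minimal Bisection Trees for Lipschitz Multiparametric Convex Programs with Quadratic Cost in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multiparametric programs with a jointly convex quadratic (possibly linear) cost and jointly convex constraints, we give a recursive algorithm that bisects simplices of parameters until the interpolated optimizer is $\epsilon$-suboptimal. The number $m$ of parameters is fixed, the parameters range over a simplex of diameter $D$, and the value function is assumed $L$-Lipschitz there. With $R=LD/\epsilon\ge2$, the resulting binary tree has depth $O(\log R)$ and $O(\min\{R^{m/2},NR^{\eta}\})$ nodes. Here $\eta>0$ is any prescribed constant, and $N$ is the least number of simplices in any feasible $\epsilon$-suboptimal piecewise affine solution, hierarchical or not. The constants depend only on $m$ and $\eta$. The first bound is optimal in the worst case and extends to general jointly convex costs. By the second, a strictly convex multiparametric quadratic program whose exact solution has $N$ simplices can be evaluated, to any relative precision polynomial in $1/N$, by a search tree of depth $O(\log N)$ and size $O(N^{1+\eta})$. A variant with bounded branching gives nested conforming triangulations, and hence continuous solutions, within the same bounds.

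**Keywords:** multiparametric programming, convex programming, search trees, anisotropic refinement

## 1. Introduction

An explicit solution of a parametric program replaces on-line optimization by the evaluation of a stored function. In model predictive control (MPC) this function is usually piecewise affine [4]. Its cost is measured by the number of pieces to be stored and by the number of tests needed to find the right piece.

Bemporad and Filippi [3] addressed both with one construction. They interpolate the optimizers at the vertices of a simplex of parameters, which preserves feasibility, and split the simplex recursively while an error bound exceeds the tolerance. The recursion itself provides the search tree. Their analysis bounds the running time in terms of the size of the output, and leaves open the size and the depth of the tree. This raises the question of whether recursion has a price. An early cut can never be removed, and it may cross every piece of a good partition at a finer scale.

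Sharp results are available when nesting is not required. For $m$ parameters, the worst-case order $\epsilon^{-m/2}$ of polyhedral approximation goes back to [5, 9], and it also bounds the total number of faces [1]. Arya, da Fonseca and Mount [2] obtained this storage with logarithmic query time for approximate polytope membership. To do so they gave up quadtrees in favor of a directed acyclic graph of overlapping ellipsoids built from Macbeath regions [13]. Vernicos and Walsh [20] characterized, for each convex body, the growth exponent of the number of flags of the simplest approximating polytopes. Applied to a parametric program, these results concern the value function. They do not detect that a quadratic program may have a curved value function where its optimizer is affine.

Less is known about nested partitions. For $m=1$ the sandwich algorithm has the optimal order [18]. For $m=2$ greedy midpoint bisection [8] is asymptotically optimal on $C^2$ functions with positive definite Hessian [17]. Whether hierarchical refinement can match optimal triangulations is one of the guiding questions of [16]. In higher dimension, longest-edge bisection is used with a depth bound in [14], but it can produce degenerating simplices [12]. For quadratic programs, the standard search tree [19] is built heuristically. In general such trees can be expensive: a convex subdivision of $\mathbb R^3$ of complexity $N$ may need a binary space partition of size $\Omega(N^{3/2})$ [10].

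In this paper we show that in approximate convex parametric programming the price of recursion is very small. We assume that $m$ is fixed, that the cost is convex quadratic or linear, and that the value function is $L$-Lipschitz on a simplex of diameter $D$. Let $R=LD/\epsilon\ge2$, and let $N(\epsilon)$ be the least number of simplices in any feasible $\epsilon$-suboptimal piecewise affine solution. For every fixed $\eta>0$ we construct a tree of edge bisections with
$$\text{depth } O(\log R)\qquad\text{and size } O\big(\min\{R^{m/2},\,N(\epsilon)R^\eta\}\big),$$
whatever the number of variables and constraints (Theorem 4.1). We then obtain the same bounds for nested conforming triangulations (Theorem 5.1), and approximate search trees of nearly linear size for quadratic programs (Corollary 5.1). The constants are very large, so these are complexity results and we make no claim of practical efficiency.

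There are three main ideas. (i) A gap between pairs of parameter vectors, which discounts the quadratic part of the cost, defines convex neighborhoods that behave like Macbeath regions. (ii) Bisections can cut a simplex into $w$ parallel slices with only $w^{o(1)}$ pieces in each slice. (iii) A facet created by an early cut crosses few neighborhoods of a finer scale, so the loss in (ii) does not accumulate in the worst-case bound. The last step follows the pattern of Chazelle's analysis of hierarchical cuttings [7].

## 2. Multiparametric convex programs and bisection trees

Consider the program
$$(CP_\theta)\qquad V^*(\theta)\triangleq\min_x\ \{f(x,\theta):(x,\theta)\in\Omega\},$$
where $x\in\mathbb R^n$, $\theta\in\mathbb R^m$, and $\Omega$ is closed and convex. With $z=(x,\theta)$, the cost is $f(z)=\frac12z'Hz+f_0'z$, where $H\succeq0$. We write $\|z\|_H^2=z'Hz$ and denote the Euclidean norm by $|\cdot|$.

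**Assumption 2.1.** $S$ is an $m$-dimensional simplex of diameter $D$. The minimum is attained for all $\theta\in S$, and $V^*$ is Lipschitz on $S$ with a known constant $L>0$. The tolerance $\epsilon>0$ satisfies $R\triangleq LD/\epsilon\ge2$.

A Lipschitz constant exists if $V^*$ is finite on a neighborhood of $S$, or if $\Omega$ is a polyhedron.

**Definition 2.1.** An *$\epsilon$-solution* on a simplex $T\subseteq S$ is an affine map $\hat x$ such that $(\hat x(\theta),\theta)\in\Omega$ and $f(\hat x(\theta),\theta)\le V^*(\theta)+\epsilon$ for all $\theta\in T$.

**Definition 2.2.** $N(\epsilon)$ is the least number of $m$-dimensional simplices, possibly overlapping, whose union is $S$ and each of which has an $\epsilon$-solution.

**Definition 2.3.** A *bisection* of a simplex selects a point in the relative interior of an edge, and forms two simplices by substituting this point for either endpoint of the edge. A *bisection tree* records a sequence of bisections starting from $S$.

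A bisection is the splitting step of [3] with the new vertex on an edge. The two children are separated by a hyperplane, so each step down the tree takes one linear test.

*Remark 2.1.* A general finite jointly convex cost $f$ is reduced to a linear one by minimizing $t$ subject to $f(x,\theta)\le t$. The bound $O(R^{m/2})$ therefore holds for all the programs of [3] that satisfy Assumption 2.1. In that case $N(\epsilon)$ refers to the reformulated program.

### 2.1. Extension to all parameter vectors

We shall sample parameters outside $S$. To this end, consider
$$\min_{x,\xi,t}\ \{f(x,\xi)+2Lt:\ (x,\xi)\in\Omega,\ \xi\in S,\ |\theta-\xi|\le t\}.\tag{1}$$
This program has the form $(CP_\theta)$ and has an optimizer for every $\theta\in\mathbb R^m$. Its value $\min_{\xi\in S}\{V^*(\xi)+2L|\theta-\xi|\}$ is convex and $2L$-Lipschitz.

For $\theta\in S$, all its optimizers have $\xi=\theta$ and $t=0$. Hence interpolating optimizers of (1) inside $S$ amounts to interpolating optimizers of the original program. Conversely, each $\epsilon$-solution $\hat x$ of the original program gives the $\epsilon$-solution $(\hat x(\theta),\theta,0)$ of (1).

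From now on $(CP_\theta)$ stands for (1), while $N(\epsilon)$ keeps its original meaning. As in [3], the convex solver is an exact oracle. Given $\theta$, it returns an optimal $z(\theta)=(x^*(\theta),\theta)$ and a subgradient $s(\theta)$ of $V^*$, so that $|s(\theta)|\le2L$. When these are not unique, one arbitrary answer is fixed for each $\theta$.

## 3. Error bounds

In this section $C$ and $c$ denote positive constants that depend only on $m$.

### 3.1. The gap between two parameter vectors

Let $y(\theta)\triangleq(0,s(\theta))-\nabla f(z(\theta))$. The point $z(\theta)$ minimizes $f(z)-(0,s(\theta))'z$ over $\Omega$, and therefore
$$y(\theta)'(z(\theta)-z)\ge0\quad\text{for all }z\in\Omega.\tag{2}$$
Define the *gap*
$$\begin{aligned}d(\theta,\phi)&\triangleq(y(\theta)-y(\phi))'(z(\theta)-z(\phi))\\&=(s(\theta)-s(\phi))'(\theta-\phi)-\|z(\theta)-z(\phi)\|_H^2 .\end{aligned}$$
It is symmetric. By (2) and the second expression,
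$$0\le d(\theta,\phi)\le4L|\theta-\phi|.\tag{3}$$
We say that $d\le\rho$ on a set if this holds for all pairs of its points.

**Proposition 3.1.** *Let $\theta=\sum_k\mu_k\theta^k$ be a convex combination, and let $\hat z=\sum_k\mu_kz(\theta^k)$. Then $\hat z\in\Omega$ and*
$$f(\hat z)-V^*(\theta)\le\sum_{k<l}\mu_k\mu_l\,d(\theta^k,\theta^l)\le\tfrac12\max_{k,l}d(\theta^k,\theta^l).$$

**Proof:** Feasibility follows from convexity. Let $\hat y=\sum_k\mu_ky(\theta^k)$. Since $\nabla f$ is affine, the $x$-part of $\hat y+\nabla f(\hat z)$ vanishes. The parameter part of $z(\theta)-\hat z$ also vanishes. By convexity of $f$ and (2),
$$f(\hat z)-f(z(\theta))\le\hat y'(z(\theta)-\hat z)\le\sum_k\mu_k\,y(\theta^k)'z(\theta^k)-\hat y'\hat z .$$
The last expression equals $\sum_{k<l}\mu_k\mu_ld(\theta^k,\theta^l)$. □

We extend $d$ bilinearly to finitely supported signed measures, and denote the unit mass at $\theta$ by $\delta_\theta$. The gap need not satisfy a triangle inequality. The next property takes its place.

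**Proposition 3.2.** *If $\nu=\sum_k\nu_k\delta_{\theta^k}$ satisfies $\sum_k\nu_k=0$ and $\sum_k\nu_k\theta^k=0$, then $d(\nu,\nu)\ge0$. In particular, finitely supported probability measures $\alpha,\beta$ with the same barycenter satisfy*
$$2d(\alpha,\beta)\le d(\alpha,\alpha)+d(\beta,\beta).\tag{4}$$

**Proof:** Let $\zeta=\sum_k\nu_kz(\theta^k)$, whose parameter part is zero. Since $\sum_k\nu_k=0$,
$$d(\nu,\nu)=-2\zeta'\sum_k\nu_ky(\theta^k)=2\zeta'H\zeta\ge0.$$
Taking $\nu=\alpha-\beta$ gives (4). □

**Lemma 3.1.** *(i) For $0\le t\le1$, we have $d(\theta+th,\theta-th)\le t\,d(\theta+h,\theta-h)$.*

*(ii) If $K=-K$ and $d(\theta+h,\theta-h)\le\rho$ for all $h\in K$, then $d\le8\rho$ on $\theta+\frac12\operatorname{conv}K$.*

**Proof:** (i) Let $\phi=(1-t)u+tv$ with $0<t<1$. Applying (4) to $\delta_\phi$ and $(1-t)\delta_u+t\delta_v$ gives $d(u,\phi)\le t\,d(u,v)$. Thus the ratio of gap to length does not increase when one endpoint of a segment moves inward. It suffices to move the two endpoints in turn.

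(ii) For $h,k\in K$, apply (4) to the uniform measures on $\theta\pm h$ and on $\theta\pm k$. As $d\ge0$, we obtain $d\le2\rho$ on $\theta+K$.

Now let $Z=\operatorname{conv}K$, let $K\subseteq A\subseteq Z$, and suppose that $d\le M$ on $\theta+A$. For $u\in Z/2$ and $h\in A$ we can write $u=\frac14h+\frac34v$ with $v\in Z$. Hence $\theta+u$ is the barycenter of a probability measure on $\theta+A$ with mass at least $1/4$ at $\theta+h$. By (4), $d(\theta+u,\theta+h)\le2M$.

Apply this first with $A=K$ and $M=2\rho$. Then apply it with $M=4\rho$ and with $A$ equal to $K$ together with one arbitrary point of $Z/2$. □

### 3.2. Local shapes

Let $a\triangleq2^{-12}$, and let $b\ge2^{18}$ be a number to be chosen in Section 4. *The constants $C$ and $c$ do not depend on $b$.* For $j=0,1,\dots$ define
$$r\triangleq D/a,\qquad\epsilon_j\triangleq8Lr\,b^{-j},\qquad K_j(\theta)\triangleq\{h:\ |h|\le r,\ d(\theta+h,\theta-h)\le\epsilon_j\}.$$
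Let $Z_j(\theta)$ be the closed convex hull of $K_j(\theta)$. By (3), $K_j(\theta)$ contains the ball of radius $rb^{-j}$, and $Z_0(\theta)$ is the ball of radius $r$. Two symmetric bodies *agree within a factor* $t$ if each is contained in $t$ times the other.

**Lemma 3.2.** *For all $\theta$ and $j$:*

*(i) $Z_j(\theta)/b\subseteq Z_{j+1}(\theta)\subseteq Z_j(\theta)$;*

*(ii) $d\le\epsilon_j$ on $\theta+Z_j(\theta)/32$, and in particular $Z_j(\theta)/32\subseteq K_j(\theta)$;*

*(iii) if $\phi\in\theta+aZ_j(\theta)$, then $Z_j(\phi)$ and $Z_j(\theta)$ agree within a factor $64$.*

**Proof:** Part (i) follows from Lemma 3.1(i). For (ii), apply Lemma 3.1(ii) to $K_j(\theta)/8$ with $\rho=\epsilon_j/8$, and note that $Z_j(\theta)/2\subseteq\operatorname{conv}K_j(\theta)$.

By (ii), $\phi\in\theta+Z_j(\theta)/64$ implies $Z_j(\theta)/64\subseteq Z_j(\phi)$. Under the hypothesis of (iii) it follows that $\theta\in\phi+Z_j(\phi)/64$, so the roles of $\theta$ and $\phi$ can be exchanged. □

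**Definition 3.1.** A set $A$ is *$j$-small* if $A-A\subseteq aZ_j(\theta)$ for all $\theta\in A$. The *cell* of level $j$ at $\theta$ is $G_j(\theta)\triangleq\theta+Z_j(\theta)/b$. A *net* of level $j$ is a sequence of points of $S$ whose cells cover $S$, in which each point lies outside the cells of its predecessors.

The simplex $S$ is $0$-small. On a $j$-small set we have $d\le\epsilon_j$, and the bodies $Z_j$ at any two of its points agree within a factor $64$. A finite net exists by greedy selection, because the cells contain balls of a fixed radius. We fix one net for each level and denote its size by $M_j$. These nets are used only in the analysis.

**Lemma 3.3.** *Let $0<\kappa\le1$, and suppose that $\theta^l\notin\theta^k+\kappa Z_j(\theta^k)/b$ whenever $k<l$. Then the cores $\theta^k+2^{-13}\kappa Z_j(\theta^k)/b$ are pairwise disjoint. For every $\phi$, at most $C\kappa^{-m}$ of the cells $G_j(\theta^k)$ meet $G_j(\phi)$.*

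**Proof:** If two cells meet, the bodies at their centers agree within a factor $2^{12}$, by Lemma 3.2(iii) at a common point. If the cores with indices $k<l$ met, we would thus have $\theta^l-\theta^k\in2^{-13}(1+2^{12})\kappa Z_j(\theta^k)/b$, a contradiction.

If $G_j(\theta^k)$ meets $G_j(\phi)$, its core lies in $\phi+2^{13}Z_j(\phi)/b$ and contains a translate of $2^{-25}\kappa Z_j(\phi)/b$. Comparing volumes gives the bound. □

### 3.3. Cells crossed by a small set

We use John's theorem [11]: a convex body in $\mathbb R^k$ lies between an ellipsoid and its concentric dilate by $k$, and for a symmetric body the ellipsoid can be taken with the same center.

**Proposition 3.3.** *Let $A$ be an $i$-small convex set of dimension $k$, and let $j\ge i$. At most $Cb^k\,b^{(j-i)k/2}$ cells of the net of level $j$ meet $A$.*

**Proof:** The case $k=0$ follows from Lemma 3.3, so let $k\ge1$. Fix $\theta^0\in A$, let $F$ be the affine hull of $A$, and let $U=F\cap(\theta^0+Z_i(\theta^0)/32)$. Identify $F$ with $\mathbb R^k$ so that $\theta^0=0$ and $U$ lies between the balls of radii $1$ and $k$. Inner products and volumes below refer to these coordinates.

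Divide $d$ by $\epsilon_i$. Then $d\le1$ on $U$, and the threshold defining $K_j$ becomes $\rho=b^{i-j}\le1$.

*Step 1: a bounded monotone map that dominates the gap.* Let $e^1,\dots,e^k$ be the unit vectors. For $\theta\in U$ put
$$\Gamma_{lp}=d(e^l,e^p)-d(e^l,0)-d(e^p,0),\qquad Y_l(\theta)=d(\theta,0)-d(\theta,e^l)+\tfrac12(\Gamma\theta)_l .$$
Then $|Y|\le C$ on $U$. Apply Proposition 3.2 to $\nu=\delta_\theta-\delta_\phi-\sum_l(\theta-\phi)_l(\delta_{e^l}-\delta_0)$. Expanding $d(\nu,\nu)\ge0$ gives
$$0\le d(\theta,\phi)\le(\theta-\phi)'(Y(\theta)-Y(\phi))\qquad(\theta,\phi\in U).\tag{5}$$
For $\theta\in U/2$, consider the enlargement of $Y$ in the sense of [6],
$$E(\theta)=\{p\in\mathbb R^k:\ (\phi-\theta)'(Y(\phi)-p)\ge-\rho\ \text{ for all }\phi\in U\}.$$
This set is convex and contains $Y(\theta)$. Taking $\phi=\theta+p/(2|p|)$ shows that its elements satisfy $|p|\le C$. The set $W=\{(\theta,p):\theta\in U/2,\ p\in E(\theta)\}$ is compact.

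*Step 2: the volume of $W$.* Let $(\theta,p),(\tilde\theta,\tilde p)\in W$. Adding their defining inequalities at $\phi=(\theta+\tilde\theta)/2$ gives $(\theta-\tilde\theta)'(p-\tilde p)\ge-4\rho$. If $\theta+p=\tilde\theta+\tilde p$, it follows that $|\theta-\tilde\theta|\le2\sqrt\rho$. Minty's change of variables [15], $(\theta,p)\mapsto(\theta,\theta+p)$, preserves volume. Hence
$$\operatorname{vol}W\le C\rho^{k/2}.\tag{6}$$

*Step 3: the volume of $E(\theta)$.* Fix $\theta\in U/2$, and let $\omega(h)=\max_{p,\tilde p\in E(\theta)}h'(p-\tilde p)$. We claim that
$$\omega(h)<\rho\quad\Longrightarrow\quad h/6\in K_j(\theta).\tag{7}$$
For $u\in U-\theta$, let $X(u)=Y(\theta+u)-Y(\theta)$ and $g(u)=u'X(u)\ge0$. Then $E(\theta)-Y(\theta)$ is defined by the inequalities $p'u\le g(u)+\rho$. Its support function is
$$\gamma(h)=\inf\Big\{\sum_lt_l\,(g(u^l)+\rho):\ t_l\ge0,\ u^l\in U-\theta,\ \sum_lt_lu^l=h\Big\}.$$
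Indeed, $\gamma$ is finite and sublinear, and its linear minorants are exactly the solutions $p$ of those inequalities.

Suppose that $\omega(h)=\gamma(h)+\gamma(-h)<\rho$. Then there are finitely supported nonnegative measures $\alpha,\beta$ on $U-\theta$, with first moments $h$ and $-h$ and masses less than one, such that
$$I\triangleq\int g\,d\alpha+\int g\,d\beta<\rho .$$
By adding mass at $0$ we make both probability measures. In particular $\theta\pm h\in U$.

Let $\Delta=h'(\int X\,d\alpha-\int X\,d\beta)$. By (5), $(u-v)'(X(u)-X(v))\ge0$. Integrating this inequality against $\alpha\times\beta$, $\alpha\times\delta_{h/2}$, and $\beta\times\delta_{-h/2}$ gives, respectively,
$$I+\Delta\ge0,$$
$$\tfrac12h'X(h/2)\le\int g\,d\alpha-\tfrac12h'\!\int X\,d\alpha,$$
$$-\tfrac12h'X(-h/2)\le\int g\,d\beta+\tfrac12h'\!\int X\,d\beta .$$
Together with (5), these yield $d(\theta+h/2,\theta-h/2)\le2I-\Delta\le3I<3\rho$. Since $h\in U-U$ has length at most $r$ in the original coordinates, Lemma 3.1(i) proves (7).

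By (7), the set $\{\omega<\rho\}$ is bounded, so $E(\theta)$ has an interior point. Let $\mathcal E$ be a John ellipsoid of $E(\theta)$, translated to the origin. Then $\{\omega<\rho\}$ contains the interior of $\rho/(2k)$ times the polar of $\mathcal E$. The product of the volumes of $\mathcal E$ and of its polar depends only on $k$. Therefore
$$\operatorname{vol}E(\theta)\cdot\operatorname{vol}\big(Z_j(\theta)\cap(F-F)\big)\ge c\rho^k.\tag{8}$$

*Step 4: counting.* For each net cell that meets $A$, choose a point $\phi$ of the intersection and let $B=F\cap(\phi+Z_j(\phi)/(64b))$. Since $Z_j(\phi)\subseteq64Z_i(\theta^0)$, we have $B\subseteq U/2$.

For $\theta\in B$, the bodies $Z_j(\theta)$ and $Z_j(\phi)$ agree within a factor $64$. Thus (8) gives
$$\int_B\operatorname{vol}E(\theta)\,d\theta\ge c\rho^kb^{-k}.$$
Moreover $\phi\in G_j(\theta)$, so by Lemma 3.3 each $\theta$ lies in at most $C$ of the sets $B$. By (6), the number of these sets is at most $Cb^k\rho^{-k/2}$. □

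### 3.4. Comparison with an arbitrary piecewise affine solution

Proposition 3.1 shows that a small gap implies a small error. The next lemma is a converse. It requires no dual information about the given solution.

**Lemma 3.4.** *If $T$ has an $\epsilon$-solution and $\theta\pm5h\in T$, then $d(\theta+h,\theta-h)\le13\epsilon$.*

**Proof:** For $\chi\in T$, let $\hat z(\chi)=(\hat x(\chi),\chi)$ and $e(\chi)=\hat z(\chi)-z(\chi)$. The parameter part of $e(\chi)$ is zero, so
$$\epsilon\ge f(\hat z(\chi))-f(z(\chi))=-y(\chi)'e(\chi)+\tfrac12\|e(\chi)\|_H^2 .\tag{9}$$
By (2), both terms on the right are nonnegative. Let $\phi=\theta+h$ and $\psi=\theta-h$, and define the affine functions
$$A_1(\chi)=y(\phi)'(z(\phi)-\hat z(\chi)),\qquad A_2(\chi)=-\nabla f(\hat z(\chi))'e(\psi).$$
Since $A_2(\chi)=y(\chi)'e(\psi)-e(\chi)'He(\psi)$, we have
$$y(\phi)'(z(\phi)-z(\psi))=A_1(\psi)+A_2(\phi)+e(\phi)'He(\psi).\tag{10}$$
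The last term is at most $2\epsilon$ by (9) and the Cauchy–Schwarz inequality. The function $A_1$ is nonnegative on $T$ and $A_1(\phi)\le\epsilon$, so $A_1(\psi)=2A_1(\phi)-A_1(\theta+3h)\le2\epsilon$.

For the remaining term, let $\chi=\theta-3h$. The point $\hat z(\chi)-\frac12e(\psi)=\frac12z(\psi)+\frac12\hat z(\theta-5h)$ is feasible for the parameter $\chi$. Hence
$$-\epsilon\le f\big(\hat z(\chi)-\tfrac12e(\psi)\big)-f(\hat z(\chi))=\tfrac12A_2(\chi)+\tfrac18\|e(\psi)\|_H^2 ,$$
and so $A_2(\chi)\ge-5\epsilon/2$. As $A_2(\psi)\le0$, we obtain $A_2(\phi)=2A_2(\psi)-A_2(\chi)\le5\epsilon/2$.

Thus (10) is at most $13\epsilon/2$. Adding the same bound with $\phi$ and $\psi$ exchanged proves the lemma. □

The following count is analogous to the bound on Hilbert volume by the number of flags in [20].

**Proposition 3.4.** *If $\epsilon_j\ge\epsilon$, then $M_j\le Cb^m(1+j\log_2b)^m\,N(\epsilon)$.*

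**Proof:** Let $T$ have an $\epsilon$-solution and vertices $v^0,\dots,v^m$. It suffices to count the net points $\theta\in T$ whose largest barycentric coordinate is $\mu_0$. For such a point, $\theta\pm\mu_l(v^l-v^0)\in T$ for $l=1,\dots,m$.

By Lemmas 3.4 and 3.1(i), $\mu_l(v^l-v^0)/65\in Z_j(\theta)$. This body also contains the ball of radius $rb^{-j}$. It therefore contains $t_l(v^l-v^0)/65$, where $t_l=\max\{\mu_l,b^{-j}\}$.

Round each $t_l$ up to a power of two $\bar t_l$. There are at most $(1+j\log_2b)^m$ possible vectors $\bar t$. In the coordinates $\mu_1,\dots,\mu_m$, the points with a given $\bar t$ lie in the box $\prod_l[-\bar t_l,\bar t_l]$. Their cores are disjoint by Lemma 3.3, and each contains a copy of this box scaled by $c/b$ and centered at the point. So there are at most $Cb^m$ such points. □

## 4. A recursive solver based on bisections

We now turn the local shapes into a bisection tree. We first show how to follow a grid by bisections, then state the algorithm, and finally bound the size of its output.

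### 4.1. Slicing a simplex

If a simplex is cut into $w$ parallel slices by repeated halving, the number of pieces per slice may grow by a constant factor at each round. This gives a fixed power of $w$, which is too much for our purposes.

**Lemma 4.1.** *For every $\delta>0$ there is a constant $C_\delta$, depending only on $m$ and $\delta$, with the following property. Let $\ell$ be a nonconstant affine function whose range on an $m$-dimensional simplex $T$ has length at most $w$, where $w\ge1$. Then $T$ can be partitioned by bisections so that each piece lies in a slab $\{k\le\ell\le k+1\}$ with $k\in\mathbb Z$, and each slab contains at most $C_\delta w^\delta$ pieces.*

**Proof:** To *cut* a simplex at height $t$, repeatedly bisect a piece along an edge whose endpoints lie strictly on opposite sides of $\{\ell=t\}$, at the crossing point. Each child has one vertex fewer off the hyperplane than its parent. The cut therefore gives at most $2^m$ pieces, each on one side, and all new vertices have height $t$.

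Call a simplex *two-level* if $\ell$ takes just two values $u<v$ at its vertices, both integers. Its *span* is $v-u$. Its *type* is the number of its vertices at height $u$, which lies between $1$ and $m$.

Cut $T$ at the floor and at the ceiling of the height of each of its vertices. This gives a bounded number of pieces, each of which lies in a slab or is two-level. It thus suffices to treat two-level simplices and integer $w$.

Let $p_i(w)$ be the least number of pieces per slab that can be guaranteed for two-level simplices of type at most $i$ and span at most $w$. Set $p_0=0$, and note that $p_m(w)\le2^{mw}$. We claim that, for every integer $q\ge2$,
$$p_i(w)\le2^m\,p_m(\lceil w/q\rceil)+2^mq\,p_{i-1}(w).\tag{11}$$

Take a simplex of type $i$ and let $w_1=\lceil w/q\rceil$. If $v-w_1>u$, cut it at height $v-w_1$. All resulting pieces are two-level. Exactly one of them retains all $i$ vertices at height $u$, because each bisection of such a piece passes all these vertices to exactly one child. Cut this one piece at height $v-2w_1$, and continue in the same way while the height exceeds $u$. There are fewer than $q$ cuts.

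The pieces above the cuts, together with the final remainder, have span at most $w_1$. At most $2^m$ of them overlap any given slab. All other pieces have type at most $i-1$, and there are at most $2^mq$ of them. This proves (11).

Using (11) with a different integer $q_i$ for each $i$, we get
$$p_m(w)\le\sum_{i=1}^m\Lambda_i\,p_m(\lceil w/q_i\rceil),\qquad\Lambda_i=2^m\prod_{l>i}(2^mq_l).$$
Choose $q_m,q_{m-1},\dots,q_1>2$, in this order, so that $\Lambda_i(2/q_i)^\delta\le1/m$. For $w>\max_iq_i$ we have $\lceil w/q_i\rceil\le2w/q_i<w$. The bound $p_m(w)\le C_\delta w^\delta$ now follows by induction on $w$. □

### 4.2. The algorithm

Let $T$ be a $j$-small simplex, and fix one of its vertices $\theta_T$. A *frame* for $T$ is a basis $e^1,\dots,e^m$ whose box $P=\{\sum_lt_le^l:|t_l|\le1\}$ satisfies
$$P/m\subseteq Z_j(\theta_T)\subseteq128P.\tag{12}$$
For $S$, at level $0$, the coordinate vectors multiplied by $r$ form a frame.

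**Lemma 4.2.** *Let a $j$-small simplex $T$ lie in a $(j-1)$-small simplex whose frame is known. Then a frame for $T$ can be computed with at most $Cb^m$ oracle calls, where $C$ depends only on $m$.*

**Proof:** Write $Z=Z_j(\theta_T)$ and $K=K_j(\theta_T)$, and let $P^-$ be the known box. By Lemma 3.2,
$$P^-/(64mb)\subseteq Z\subseteq2^{13}P^- .$$
Let $\mathcal L$ be the lattice generated by the known frame divided by $2^{13}mb$. We find $\mathcal L\cap K$ by testing the at most $Cb^m$ lattice points in $2^{13}P^-$, with two oracle calls each.

Every point differs from a lattice point by an element of $Z/128$. Since $Z/32\subseteq K$, we get $Z/64\subseteq(\mathcal L\cap K)+Z/128$. Comparing support functions gives $Z/128\subseteq\operatorname{conv}(\mathcal L\cap K)$.

Choose $m$ vectors of $\mathcal L\cap K$ with the largest absolute determinant. By Cramer's rule their box $P$ contains $\mathcal L\cap K$, and clearly $P\subseteq mZ$. □

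Given $\eta>0$, put $\tau\triangleq\min\{\eta/2,1/4\}$ and $\sigma\triangleq a/(64mb)$. The following algorithm takes a simplex $T$ and its level $j$. It is started with $(S,0)$.

**Algorithm 4.1**

1. Solve $(CP_\theta)$ at the vertices of $T$.
2. **If** $d\le2\epsilon$ on the vertices, **then** return $T$ with the interpolated optimizer.
3. Compute a frame for $T$. Let $\ell_1,\dots,\ell_m$ be the coordinate functions of this basis, divided by $\sigma$.
4. **For** $l=1,\dots,m$, slice each current piece of $T$ by Lemma 4.1, with $\ell=\ell_l$ and $\delta=\tau/(2m)$.
5. Apply the algorithm to each resulting piece, with level $j+1$.

We call the pieces in Step 5 the *successors* of $T$. The analysis uses only two of their properties:

- **(P1)** The successors of a simplex of level $j$ are $(j+1)$-small simplices that partition it.
- **(P2)** For every $\phi$, at most $b^\tau$ successors of a given simplex of level $j$ meet $G_j(\phi)$.

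**Lemma 4.3.** *If $b$ is large enough in terms of $m$ and $\eta$, then Algorithm 4.1 satisfies* (P1) *and* (P2).

**Proof:** By induction, $T$ is $j$-small. Each successor lies in one box of the integer grid defined by $\ell_1,\dots,\ell_m$. The difference of two points of such a box lies in $\sigma P$. For every $\psi\in T$,
$$\sigma P\subseteq\sigma mZ_j(\theta_T)\subseteq64\sigma mZ_j(\psi)\subseteq64\sigma mb\,Z_{j+1}(\psi)=aZ_{j+1}(\psi).$$
This proves (P1).

Since $T-T\subseteq128aP$, the range of each $\ell_l$ on $T$ has length at most $2^{13}mb$. Applying Lemma 4.1 $m$ times shows that each grid box contains at most $C'b^{\tau/2}$ successors, where $C'$ depends only on $m$ and $\tau$.

If $G_j(\phi)$ meets $T$, then $Z_j(\phi)\subseteq2^{12}Z_j(\theta_T)\subseteq2^{19}P$. As $b\sigma$ depends only on $m$, this cell meets at most $C$ grid boxes. Thus (P2) holds as soon as $b^{\tau/2}\ge CC'$. □

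### 4.3. Complexity analysis

From now on $b$ is fixed as in Lemma 4.3, and the constants in $O(\cdot)$ depend only on $m$ and $\eta$. Let $J$ be the least integer with $\epsilon_J\le\epsilon$. Then $b^J=O(R)$ and $J=O(\log R)$.

**Lemma 4.4.** *In any recursive subdivision of $S$ that satisfies* (P1) *and* (P2)*, each simplex has $O(1)$ successors. The total number of simplices of levels $0,\dots,J$ is $O(\min\{R^{m/2},N(\epsilon)R^\eta\})$.*

**Proof:** A simplex of level $j$ meets $O(1)$ cells of the net of level $j$, by Proposition 3.3. With (P2), this gives the first claim.

The cells at a fixed center are nested: $G_{j+1}(\phi)\subseteq G_j(\phi)$. By induction on $k\ge1$, (P2) therefore implies, for every simplex $T$ of level $i$,
$$\#\{\text{descendants of }T\text{ of level }i+k\text{ that meet }G_{i+k-1}(\phi)\}\le b^{\tau k}.\tag{13}$$
Let $N_j$ be the number of simplices of level $j$. Taking $T=S$ gives
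$$N_j\le b^{\tau j}M_{j-1}.\tag{14}$$
For $1\le j\le J$ we have $\epsilon_{j-1}>\epsilon$, so Proposition 3.4 applies and
$$\sum_{j\le J}N_j=O\big(N(\epsilon)R^{\tau}\log^{m+1}R\big)=O\big(N(\epsilon)R^\eta\big).$$

For the other bound, Proposition 3.3 with $A=S$ gives $M_j\le Cb^mb^{jm/2}$. Consider a net cell of level $i+k-1$ that meets a simplex $T$ of level $i$. Either it lies in the interior of $T$, which can happen for only one such $T$, or it meets a facet of $T$. Facets of $T$ are $i$-small and have dimension $m-1$. By (13) and Proposition 3.3,
$$N_{i+k}\le b^{k/4}\Big(Cb^m\,b^{(i+k)m/2}+Cb^m\,b^{k(m-1)/2}N_i\Big).$$
For $n_j=N_jb^{-jm/2}$, this reads
$$n_{i+k}\le Cb^{m+k/4}+Cb^{m-k/4}\,n_i .$$
Fix $k$ so that $Cb^{m-k/4}\le1/2$. The values $n_0,\dots,n_{k-1}$ are $O(1)$ by (14). Hence $n_j=O(1)$ for all $j$, and $\sum_{j\le J}N_j=O(b^{Jm/2})=O(R^{m/2})$. □

We can now state the main result.

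**Theorem 4.1.** *Fix $m\ge1$ and $\eta>0$. Let the program have a jointly convex quadratic or linear cost and a closed convex constraint set, and let Assumption 2.1 hold. Then Algorithm 4.1 terminates and returns a bisection tree of $S$ with an $\epsilon$-solution on every leaf. The depth of the tree is $O(\log R)$. Its number of nodes and the number of oracle calls are both*
$$O\big(\min\{R^{m/2},\ N(\epsilon)\,R^{\eta}\}\big).$$
*The constants depend only on $m$ and $\eta$.*

**Proof:** On a simplex of level $J$ we have $d\le\epsilon_J\le\epsilon$, so the recursion stops by that level. By Proposition 3.1, every returned map is an $\epsilon$-solution. By Lemmas 4.2–4.4, each call of the algorithm makes $O(1)$ bisections and $O(1)$ oracle calls. The depth is therefore $O(J)$, and the size follows from Lemma 4.4. □

The solution is evaluated by $O(\log R)$ linear tests in $\mathbb R^m$, followed by one affine map. The tolerance enters only in Step 2, so reducing it extends the existing tree without changing any earlier cut.

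*Remark 4.1.* The worst-case size and depth cannot be improved. Consider $\min\{x:|\theta|^2\le x\}$ on the standard simplex. At the midpoint of an edge of length $t$, a feasible affine map has error at least $t^2/4$. Every simplex with an $\epsilon$-solution thus has diameter at most $2\sqrt\epsilon$, and $N(\epsilon)\ge c\epsilon^{-m/2}$. Any bisection tree for this program has at least $N(\epsilon)$ leaves and depth at least $\log_2N(\epsilon)$.

## 5. Adaptation to continuous solutions and to quadratic programs

### 5.1. Nested conforming triangulations

The leaves of a bisection tree need not meet face to face, so the solution may be discontinuous (cf. [3], Remark 4.1). If a simplex may be divided into a bounded number of simplices in one step, continuity is obtained within the same bounds. A triangulation is *conforming* if its simplices meet face to face.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, one can construct conforming triangulations $\mathcal T_0=\{S\},\mathcal T_1,\dots,\mathcal T_J$, with $J=O(\log R)$, such that each simplex of $\mathcal T_j$ is the union of $O(1)$ simplices of $\mathcal T_{j+1}$. The interpolated optimizer on $\mathcal T_J$ is continuous, feasible, and $\epsilon$-suboptimal. The total number of simplices and of oracle calls is $O(\min\{R^{m/2},N(\epsilon)R^\eta\})$.*

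**Proof:** Suppose that $\mathcal T_j$ consists of $j$-small simplices with known frames. We construct $\mathcal T_{j+1}$. The constants $C,c$ below are independent of $b$.

*A tiling.* For $\theta\in S$, let $P$ be the box of the frame of a simplex containing $\theta$, and put $Q(\theta)=\theta+\sigma P/128$. By (12) and Lemma 3.2,
$$\theta+cZ_j(\theta)/b\subseteq Q(\theta)\subseteq G_j(\theta),\qquad Q(\theta)-Q(\theta)\subseteq\frac{a}{64b}Z_j(\theta).$$
In particular $Q(\theta)$ is $(j+1)$-small.

Cover $S$ by such boxes, always choosing the next center among the uncovered points. By Lemma 3.3, each cell $G_j(\phi)$ meets at most $C$ boxes, and hence so does each box. Intersect each box with $S$, and divide it by the facet hyperplanes of the earlier boxes that meet it. Keep the full-dimensional pieces that are not contained in an earlier box. These convex *tiles* partition $S$. Each has at most $C$ faces, and each $G_j(\phi)$ meets at most $C$ tiles.

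*A common refinement.* For $\theta\in S$, take the smallest face containing $\theta$ in each tile that contains $\theta$, and also the smallest face of $\mathcal T_j$ containing $\theta$. Let $F(\theta)$ be the intersection of these faces. Then $\theta$ lies in the relative interior of $F(\theta)$, and $F(\phi)\subseteq F(\theta)$ for all $\phi\in F(\theta)$.

Suppose that $\phi$ is in the relative interior of $F(\theta)$. Then it is in the relative interior of each of the faces just listed. So $S$ and the tiles containing $\theta$ have the same tangent cones at $\phi$ as at $\theta$. These tiles therefore cover a neighborhood of $\phi$ in $S$, no other tile contains $\phi$, and $F(\phi)=F(\theta)$.

It follows that the relative interiors of the polytopes $F(\theta)$ partition $S$, and that the relative boundary of each is a union of others. In order of increasing dimension, join a relative interior point of each polytope to its already triangulated boundary. This gives a conforming triangulation $\mathcal T_{j+1}$ that refines both $\mathcal T_j$ and the tiling. Thus (P1) holds.

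*Counting.* Fix $T\in\mathcal T_j$ and a tile. Each polytope $F(\theta)$ in their intersection is determined by a face of $T$ and by faces of the at most $C$ tiles meeting the given tile. The intersection is therefore divided into at most $C$ simplices. Consequently, at most $C$ successors of $T$ meet any $G_j(\phi)$, and (P2) holds once $b$ is chosen with $b^\tau\ge C$.

The bounds now follow from Lemmas 4.2 and 4.4, and the error estimate from Proposition 3.1. The interpolant is continuous because $\mathcal T_J$ is conforming and one optimizer is fixed at each vertex. □

*Remark 5.1.* Every convex $L$-Lipschitz function $V$ on $S$ is the value function of $\min\{x:V(\theta)\le x,\ \theta\in S\}$, and the interpolated optimizer is the linear interpolant of $V$. Hence, in every fixed dimension, both edge bisection and nested conforming refinement attain uniform error $O(LD\,N^{-2/m})$ with at most $N$ simplices. For this class of functions and the uniform norm, hierarchical refinement thus has the same worst-case rate as arbitrary triangulations (cf. [8, 16, 17]).

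### 5.2. Multiparametric quadratic programming

Linear MPC with quadratic cost leads, after a change of variables [4], to the program
$$\min_x\ \{\tfrac12x'H_0x:\ Ax\le w+B\theta\},\qquad H_0\succ0.\tag{15}$$
Its optimizer is affine on each polyhedral critical region. Its value function is Lipschitz on every simplex of feasible parameters.

**Corollary 5.1.** *Fix $m$, $\eta>0$, and $\kappa\ge1$. Let $S$ be an $m$-dimensional simplex of feasible parameters of* (15)*, with $L$ and $D$ as in Assumption 2.1. Suppose that the critical regions, restricted to $S$, can be triangulated with $N\ge2$ simplices in total. For $\epsilon=LD\,N^{-\kappa}$, one can construct a binary search tree of depth $O(\log N)$ and size $O(N^{1+\eta})$ that returns, for every $\theta\in S$, a feasible $\epsilon$-suboptimal $\hat x(\theta)$ with*
$$\|\hat x(\theta)-x^*(\theta)\|_{H_0}^2\le2\epsilon .$$
*The construction takes $O(N^{1+\eta})$ oracle calls, and the constants depend only on $m$, $\eta$, and $\kappa$.*

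**Proof:** The exact solution shows that $N(\epsilon)\le N$, and $R=N^\kappa$. Apply Theorem 4.1 with $\eta/\kappa$ in place of $\eta$. The bound on the optimizer follows from (9). □

The algorithm does not need to know the critical regions. The subtraction of the quadratic term in the gap is essential here. If $V^*$ is strongly convex, a test on the interpolated value function, such as the one in [3], forces at least a constant times $\epsilon^{-m/2}$ simplices even when there is a single critical region.

## 6. Conclusions

For a fixed number of parameters and a Lipschitz value function on a simplex, we have shown that recursive bisection attains the optimal worst-case size and depth. For convex quadratic costs, the same tree is within a factor $O((LD/\epsilon)^\eta)$ of the smallest simplicial piecewise affine solution of each individual program. Continuous solutions are available within the same bounds.

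Our analysis does not cover the maximum-error splitting rule of [3], whose rate remains open. It would also be useful to replace the factor $R^\eta$ by a power of $\log R$, and to reduce the constants enough for use in controller design.
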